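# Beyond the 2/3 Rate: Differentially Private Nonconvex Training on Records of Bounded Length

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz and smooth nonconvex losses, DP-GRAPE (Mulrooney et al., 2026) privately finds a point whose expected squared gradient norm is $\tilde O(\alpha)$, where $\alpha=\sqrt d/(n\varepsilon)$. Variance reduction improves this to $\tilde O(\alpha^{4/3})$. We show that when each record fits in $H$ bits, the bound $\tilde O(H^{1/4}\alpha^{3/2})$ is achievable for every such loss and every dataset. The exponent for the gradient norm thus rises from $2/3$ to $3/4$. If a minimizer lies in a known ball, we obtain gradient norm $\tilde O(H^{1/8}d^{5/8}/(n\varepsilon))$, compared with the $\tilde O(d^{2/3}/(n\varepsilon))$ of Lowy et al. (2024). Our algorithm releases only occasional checkpoints. It privately estimates which records the checkpoints reveal most about and directs its noise toward them. The improvement is statistical: the algorithm takes exponential time, and for $H\ge\alpha^{-2/3}$ it only recovers the known rate.

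## 1 Introduction

A basic question in private training is how small the gradient of a nonconvex empirical loss can be made under $(\varepsilon,\delta)$-differential privacy (DP), given $n$ records and $d$ parameters. The main theorem of Mulrooney et al. (2026) gives squared gradient norm $\tilde O(\alpha)$ from randomly projected gradients. This matches noisy gradient descent (Wang et al., 2017).

Better rates are known, as Table 1 shows. Variance reduction gives $\tilde O(\alpha^{4/3})$ (Arora et al., 2023; Tran & Cutkosky, 2022). In low dimension, one can apply the exponential mechanism (McSherry & Talwar, 2007) to the gradient norm on a net, or use it as a warm start (Lowy et al., 2024). On a finite data domain, one can answer gradient queries by private multiplicative weights (Hardt & Rothblum, 2010; Ghazi et al., 2024). The lower bound of Arora et al. (2023) is $\Omega(\alpha^2)$.

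*Table 1: Squared gradient norm, up to logarithms and problem constants. Bounds originally stated for the norm have been squared.*

| Method | Bound | Additional condition |
|---|---|---|
| Noisy gradient descent, DP-GRAPE | $\alpha$ | none |
| Private SpiderBoost | $\alpha^{4/3}$ | none |
| Exponential mechanism | $d\,\alpha^2$ | none |
| Private multiplicative weights | $H^{1/2}/(n\varepsilon)$ | $H$-bit records |
| **Theorem 4.1** | $H^{1/4}\alpha^{3/2}$ | $H$-bit records |
| Lowy et al. (2024) | $d^{1/3}\alpha^2$ | minimizer in a known ball |
| **Corollary A.11** | $H^{1/4}d^{1/4}\alpha^2$ | both |

The gradient methods in this table pay for their whole trajectory. We keep the trajectory secret and exploit the fact that a checkpoint has only $\tilde O(d)$ bits. Our contributions are:

- We prove a composition theorem for adaptive query procedures with short checkpoints (Theorem A.9). It improves polynomially on Gaussian composition and needs no contraction assumption.
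- We deduce the gradient-norm rate $\tilde O(H^{1/8}\alpha^{3/4})$. Up to logarithms, it improves on $\alpha^{2/3}$ whenever $H\ll\alpha^{-2/3}$.
- For short records, we lower the dimension exponent of Lowy et al. (2024) from $2/3$ to $5/8$.

The closest earlier work is that of Arora et al. (2023) and Lowy et al. (2024). Our underlying optimizer is SPIDER (Fang et al., 2018) with tree-structured gradient differences, as in the former, and our warm start comes from the latter. We reduce vector queries to scalar ones as in Feldman et al. (2017). Hiding iterates is known to help when the updates are contractive (Feldman et al., 2018), which fails for general nonconvex losses.

We also borrow three tools. The Fisher information bound for short messages is due to Barnes et al. (2020). Weight doubling goes back to Littlestone (1988). Our treatment of adaptivity combines a Euclidean potential (Gupta et al., 2012) with a description-length argument (Dwork et al., 2015). Nikolov & Tang (2026) use a related potential for adaptive linear queries, and we claim no novelty for this step. In addition, Hannun et al. (2021) reweight training examples to equalize their Fisher information, though not to obtain DP. The new ingredient here is a private audit that measures this information for every possible record at once, which turns an average bound into a worst-case DP guarantee.

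## 2 Background

**Notations & Definitions.** Records lie in a known set $\mathcal X$ with $|\mathcal X|\le2^H$, where $H\ge1$. A dataset $X=(\xi_1,\dots,\xi_n)$ has histogram $\theta=\frac1n\sum_i e_{\xi_i}\in\mathbb R^{\mathcal X}$ and loss
$$F(w)=\frac1n\sum_{i=1}^n f(w;\xi_i),\qquad w\in\mathbb R^d .$$
The function $f$ is public. We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. The letter $C$ denotes absolute constants that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, $1/\delta$ and the problem constants, but never a factor of $H$.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one record. The *privacy loss* is the log-likelihood ratio of the output under $X$ and $X'$. It suffices to show, for every such ordered pair, that this loss exceeds $\varepsilon$ with probability at most $\delta$ under $X$. Post-processing preserves DP (Dwork & Roth, 2014).

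**Optimization with Linear Queries.** A query is a vector $a\in[-1,1]^{\mathcal X}$, and its true value is $\langle a,\theta\rangle$.

**Definition 2.1.** A *$(P,Q,W,b)$-procedure* starts from a public state and runs for $P$ phases. In a phase that starts at state $u$, it asks queries $a_1,\dots,a_Q$ and then moves to a new state, its *checkpoint*. Each query and the checkpoint are deterministic functions of $u$ and the preceding answers in that phase. For every answer sequence,
$$\sum_{t=1}^Q\|a_t\|_\infty^2\le W,$$
and the checkpoint lies in a set of size at most $e^b$ that depends only on $u$. We take $W,b\ge1$ and pad with zero queries so that $Q\ge2$ is a power of two.

Gradients are converted to queries by Kashin's representation.

**Theorem 2.2** (Lyubarskii & Vershynin, 2010). There is an absolute constant $C_K$ such that, for every $d$, there are a matrix $\Psi\in\mathbb R^{d\times2d}$ with $\Psi\Psi^\top=I_d$ and a map $\chi:\mathbb R^d\to\mathbb R^{2d}$ satisfying $\Psi\chi(v)=v$ and $\|\chi(v)\|_\infty\le C_K\|v\|/\sqrt d$ for all $v$.

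## 3 Methodology

We want to release the checkpoints of a procedure privately while answering its queries accurately.

### 3.1 Naïve Checkpointing

Adding independent Gaussian noise to each answer gives error $\tilde O(\sqrt{PW}/(n\varepsilon))$. Hiding the answers does not by itself improve this. For a chosen record $x$, the checkpoint can store the sum of the answers weighted by $a_t(x)$. This one number can retain essentially everything the phase reveals about $x$.

### 3.2 Our Algorithm

In each phase we also perturb the histogram, giving record $x$ noise variance proportional to a weight $\nu_x$. A $b$-bit checkpoint then leaks only $\tilde O(b)$ about a record drawn from $\nu$, on the scale where the worst case is $W$. An adaptive procedure could align its queries with this perturbation. To prevent that, we draw logarithmically many copies and let each correct the previous one.

DP must also protect records that leak more than the average. To find them, we occasionally *audit* a phase by rerunning it, conditioned on reaching the same checkpoint. If the checkpoint reveals much about $x$, the query noise in these reruns is consistently correlated with the values $a_t(x)$. We then double the weight of $x$.

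Suppose a fraction $\pi$ of the phases is audited. A weight can double only about $H$ times relative to the total weight, so each record leaks $\tilde O(Pb+HW/\pi)$ overall. The audits themselves cost $\tilde O(\pi PW)$. Taking $\pi=\sqrt{H/P}$ replaces $PW$ by $Pb+W\sqrt{PH}$.

For a failure probability $\beta$ and a sufficiently large absolute constant $C_0$, set
$$J=Pb+W\sqrt{P\min\{H,P\}},\qquad \kappa=C_0\ln\frac{nPQ}{\delta\beta},\qquad \sigma=\frac{\kappa^3\sqrt J}{n\varepsilon}.$$
Let $L=1+\log_2Q$ and $M_*=\lceil\sqrt P\rceil$. Let $\pi=\sqrt{H/P}$ if $H\le P$, and $\pi=0$ otherwise.

> **Algorithm 1: Audited checkpoints**
>
> **Require:** a $(P,Q,W,b)$-procedure with initial state $u_0$, and the histogram $\theta$.
>
> Set $N_x=0$ for all $x\in\mathcal X$. For $j=1,\dots,P$:
> 1. Set $\nu_x=2^{N_x}/\sum_{x'}2^{N_{x'}}$.
> 2. *Main run.* Draw $\omega\gets\mathrm{Run}(u_{j-1},\nu,\theta)$, set $u_j=U(\omega)$, and discard $\omega$.
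> 3. Independently draw $M\in\{0,\dots,M_*\}$ with $\Pr[M\ge m]=\pi/m$ for $1\le m\le M_*$.
> 4. *Audit, if $M\ge1$.* Repeat $\mathrm{Run}(u_{j-1},\nu,\theta)$ with fresh randomness until $M$ traces have checkpoint $u_j$. Let $\bar S$ be the average of $S(\omega)$ over these $M$ traces. *Flag* each $x$ with $|\bar S_x|\ge8\kappa\sqrt{W/M}$, and increase its $N_x$ by one.
>
> **Return** $u_1,\dots,u_P$.

> **Algorithm 2: $\mathrm{Run}(u,\nu,\theta)$**
>
> Draw independent $g_1,\dots,g_L\sim\mathcal N(0,I_{\mathcal X})$. For $1\le i<L$, set $h_i=g_i-g_{i+1}$, $c_i=0$ and $m_i=Q/2^i$. Start a phase at $u$. For $t=1,\dots,Q$:
> 1. Receive the query $a_t$ and set $v_t=\sqrt\nu\odot a_t$.
> 2. For $i=1,\dots,L-1$: while $|\langle v_t,h_i-c_i\rangle|\ge\kappa$ and $c_i$ has been updated fewer than $m_i$ times in this run, update
> $$c_i\gets c_i+\kappa\operatorname{sign}(\langle v_t,h_i-c_i\rangle)\,v_t .$$
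> 3. Draw independent $z_t,z_t'\sim\mathcal N(0,1)$ and set
> $$y_t=\langle a_t,\theta\rangle+\sigma\langle v_t,g_1\rangle+\sigma z_t,\qquad y_t'=\langle a_t,\theta\rangle+\sigma\langle v_t,g_1\rangle-\sigma z_t' .$$
> 4. Answer with the point of $\frac1n\mathbb Z\cap[-1,1]$ nearest to $y_t-\sigma\sum_{i<L}\langle v_t,c_i\rangle$.
>
> **Return** the trace $\omega=(g_1,\dots,g_L,y,y')$. Write $U(\omega)$ for its checkpoint and $S(\omega)=\sigma^{-1}\sum_t(y_t-y_t')a_t$.

The queries, $U(\omega)$ and $S(\omega)$ can all be computed from $(u,\nu,\omega)$ without knowing $\theta$.

### 3.3 Resource Requirements

The algorithm stores vectors indexed by $\mathcal X$. Averaged over the checkpoint, each accepted audit trace takes at most $e^b$ runs in expectation. In our application the expected time is therefore $\exp(\tilde O(d+H))$. We do not retain the memory savings of DP-GRAPE.

## 4 Analyzing the Privacy-Utility Tradeoff

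**Theorem 4.1 (Informal).** Suppose that each record has at most $H$ bits, each $f(\cdot;\xi)$ is $\Gamma$-Lipschitz and $\lambda$-smooth, and $F(w_0)-\inf F\le D$. For $0<\varepsilon\le1$ and $\delta\in(0,1)$, Algorithm 1 applied to a suitable gradient procedure is $(\varepsilon,\delta)$-DP and yields $\hat w$ with
$$\mathbb E\|\nabla F(\hat w)\|^2=\tilde O\left(\Gamma\sqrt{\lambda D}\;H^{1/4}\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{3/2}+\frac{\Gamma^2d}{n^2\varepsilon^2}\right).$$

Theorem A.10 gives the formal version. It also shows that, for every $H$, the guarantee is within logarithmic factors of that of Private SpiderBoost or better.

*Remark 1.* Take constant problem parameters, polylogarithmic $H$ and $|\mathcal X|\ge n$. Theorem 4.1 then beats all of the first four rows of Table 1 when $(n\varepsilon)^{2/5}\ll d\ll(n\varepsilon)^{2/3}$. At $d=\sqrt{n\varepsilon}$, DP-GRAPE gives $(n\varepsilon)^{-3/4}$, the next three methods all give $(n\varepsilon)^{-1}$, and we obtain $(n\varepsilon)^{-9/8}$.

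*Remark 2.* If a minimizer also lies in a known ball of constant radius, Corollary A.11 beats every earlier bound in Table 1 for $d=(n\varepsilon)^c$ with any $0<c<4/5$.

*Remark 3.* The domain need not be finite. For records in the unit ball of $\mathbb R^p$ and gradients that are Lipschitz in the record, the theorem holds with $H=\tilde O(p)$; see Remark 4.

The exponent $3/4$ arises as follows. Reaching gradient norm $\gamma$ with variance reduction takes total query weight $\tilde O(dK)$, where $K=\lambda D/(\Gamma\gamma)$. We split this into $P\approx K/k$ phases with $W\approx dk$ and $b\approx d$. The choice $k=(K/H)^{1/3}$ gives $J\approx dK^{2/3}H^{1/3}$ in place of $dK$. Solving $\gamma\approx\Gamma\sqrt J/(n\varepsilon)$ gives the theorem.

## 5 Conclusion

The exponent $2/3$ for private nonconvex stationarity can be improved to $3/4$, at the cost of a factor $H^{1/8}$ in the record length. We do not know whether this factor can be removed, whether $3/4$ is optimal for short records, or whether any of the gain is available in polynomial time.

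## Appendix A: Privacy and Convergence Analysis

We first analyze Algorithm 1 for a general procedure and then specialize to optimization. The specialization uses two assumptions.

**Assumption A.1 (Per-Sample Lipschitzness and Smoothness).** For all $x\in\mathcal X$ and $w,w'\in\mathbb R^d$,
$$\|\nabla f(w;x)\|\le\Gamma,\qquad \|\nabla f(w;x)-\nabla f(w';x)\|\le\lambda\|w-w'\| .$$

**Assumption A.2 (Initial Gap).** A point $w_0$ and a number $D$ with $F(w_0)-\inf F\le D$ are given.

Both assumptions are also made by Mulrooney et al. (2026). Our only additional hypothesis is $|\mathcal X|\le2^H$.

### Notations and Lemmas

The constants $C$ below do not depend on $C_0$. Until Lemma A.8, fix a phase's starting state $u$ and positive weights $\nu$. For any $\theta\in\mathbb R^{\mathcal X}$, let $\mathbb P_\theta$ be the law of the trace and $p_\theta$ the law of the checkpoint $U$. Expectations are under $\mathbb P_\theta$.

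Given $g_1,\dots,g_L$ and the earlier measurements, $a_t$ is determined and $(y_t,y_t')$ is Gaussian. Hence
$$\frac{d\mathbb P_{\theta+\Delta}}{d\mathbb P_\theta}=\exp\Big(\sum_t\mu_t(z_t-z_t')-\sum_t\mu_t^2\Big),\qquad \mu_t=\frac{\langle a_t,\Delta\rangle}{\sigma}.\tag{1}$$
Define the score and the Fisher information of record $x$ by
$$s=\mathbb E\Big[\sum_tz_ta_t\,\Big|\,U\Big],\qquad I_x=\mathbb E\,s_x^2 .$$
We have $S=\sum_t(z_t+z_t')a_t$, and $z'$ is independent of the queries and $U$. Therefore
$$s=\mathbb E[S\mid U]=\mathbb E\Big[\sum_t(z_t-z_t')a_t\,\Big|\,U\Big].\tag{2}$$

**Lemma A.3.**

(i) Let $Z$ be a finite sum of independent standard normal variables with predictable coefficients whose squares sum to at most $v$. Then $\mathbb Ee^{rZ}\le e^{r^2v/2}$ for all $r$, and $\mathbb Ee^{rZ^2}\le(1-2rv)^{-1/2}$ for $0\le r<1/(2v)$.

(ii) For any real random variable $Y$ and integer $m\ge1$,
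$$\mathbb E\Big[\big(\mathbb E[e^Y\mid U]\;\mathbb E[e^{-Y}\mid U]\big)^m\Big]\le\mathbb Ee^{2mY^2}.$$

*Proof.* The first bound in (i) follows by integrating one variable at a time. For the second, write $e^{rZ^2}=\mathbb E_Ge^{\sqrt{2r}\,GZ}$ with an independent standard normal $G$, and apply the first.

For (ii), let $Y'$ be a conditionally independent copy of $Y$ given $U$. The product in parentheses equals $\mathbb E[\cosh(Y-Y')\mid U]$. Since $\cosh(Y-Y')\le e^{Y^2+Y'^2}$, this is at most $\mathbb E[e^{Y^2}\mid U]^2$. Jensen's inequality completes the proof. ∎

**Lemma A.4 (Accuracy).** If $\theta$ is a histogram, then with probability at least $1-e^{-\kappa}$ every answer of Algorithm 2 is within $\kappa^2\sigma$ of its true value.

*Proof.* Call $c_i$ *full* once it has been updated $m_i$ times. Since $\|v_t\|\le1$, each update lowers $\|h_i-c_i\|^2$ by at least $2\kappa^2-\kappa^2$. A full $c_i$ therefore satisfies
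$$2\langle h_i,c_i\rangle-\|c_i\|^2\ge m_i\kappa^2.\tag{3}$$
For a fixed vector $c$, we have $\mathbb E\exp(\langle h_i,c\rangle/2-\|c\|^2/4)=1$ because $h_i\sim\mathcal N(0,2I)$. So any fixed $c$ satisfies (3) with probability at most $e^{-m_i\kappa^2/4}$.

Fix $i$ and consider the event that $c_i$ is the first to become full. Condition on $z$ and on all $g_j$ with $j\notin\{i,i+1\}$. These are independent of $h_i$. We count the values that $c_i$ can take at that moment.

Let $B=2\max\{n,Q\}+1$. The *history* of $c_j$ lists the query index and sign of each of its updates so far, and it has at most $B^{m_j}$ possible values. The vector $c_i$ is determined by its history and the answers given so far.

- If $i=1$, the answers are a prefix of one of at most $B^Q=B^{2m_1}$ sequences.
- If $i\ge2$, then $g_1$ and all $h_j$ with $|j-i|\ge2$ are fixed. The answers can then be recomputed in order from the histories of $c_{i-1}$, $c_i$ and, if it exists, $c_{i+1}$.

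In both cases, $c_i$ lies in a set of at most $B^{4m_i}$ vectors determined by the conditioning. So the probability that some $c_i$ becomes full is at most
$$\sum_{i<L}\big(B^4e^{-\kappa^2/4}\big)^{m_i}\le LB^4e^{-\kappa^2/4}.$$

Suppose none becomes full. Then $|\langle v_t,h_i-c_i\rangle|<\kappa$ whenever an answer is given. Also $c_{L-1}$ stays zero, since $m_{L-1}=1$. The queries thus coincide with those of a run in which $c_{L-1}$ is frozen at zero, and the latter queries are independent of $g_L$. Outside a further event of probability $4Qe^{-\kappa^2/2}$, we therefore have $|\langle v_t,g_L\rangle|\le\kappa$ and $|z_t|\le\kappa$ for all $t$.

Before rounding, the error of answer $t$ is
$$\sigma\Big(z_t+\langle v_t,g_L\rangle+\sum_{i<L}\langle v_t,h_i-c_i\rangle\Big),$$
which has magnitude at most $\sigma\kappa(L+1)$. Rounding adds at most $1/n\le\sigma$. For large $C_0$, the total error is at most $\kappa^2\sigma$ and the total failure probability is at most $e^{-\kappa}$. ∎

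**Lemma A.5 (Average Leakage).** We have $I_x\le W$ for every $x$, and $\sum_x\nu_xI_x\le2Lb$.

*Proof.* By Jensen's inequality, $I_x\le\mathbb E(\sum_tz_ta_t(x))^2\le W$.

For the second claim, we compute $\nabla_\theta\ln p_\theta(U)$ in two ways. Lemma A.3(i) justifies differentiating under the expectation. By (1) and (2), this gradient is $s/\sigma$.

On the other hand, let $\tilde\theta_i=\theta+\sigma\sqrt\nu\odot g_i$. Then $y_t=\langle a_t,\tilde\theta_1\rangle+\sigma z_t$, and $h_i$ is determined by $\tilde\theta_i-\tilde\theta_{i+1}$. So $U$ is a function of $(\tilde\theta_1,\dots,\tilde\theta_L,z)$ that does not involve $\theta$. Differentiating the Gaussian density of the $\tilde\theta_i$ gives
$$\sqrt\nu\odot s=\mathbb E[G\mid U],\qquad G=\sum_{i=1}^Lg_i\sim\mathcal N(0,LI).$$

Let $E$ be an event of probability $p>0$ and let $v=\mathbb E[G\mid E]$. By Jensen's inequality,
$$e^{\|v\|^2/L}\le\mathbb E\big[e^{\langle v,G\rangle/L}\mid E\big]\le e^{\|v\|^2/(2L)}/p,$$
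so $\|v\|^2\le2L\ln(1/p)$. Averaging over the values of $U$ bounds $\sum_x\nu_xI_x$ by $2L$ times the entropy of $U$, which is at most $b$. ∎

**Lemma A.6 (The Audit Measures Leakage).** Suppose $\pi>0$. Let $q_x$ be the probability that $x$ is flagged in the phase, and let $A=144\kappa^2W$. Then
$$q_x\le\pi\Big(\frac{9I_x}{A}+3e^{-\kappa}\Big),\qquad I_x\le A\Big(\frac{2q_x}{\pi}+\frac1{M_*}+7e^{-\kappa}\Big).$$

*Proof.* Lemma A.3(i) gives $\mathbb Ee^{S_x^2/(8W)}\le\sqrt2$. Condition on $M=m\ge1$. Given $U$, the audit traces are independent with law $\mathbb P_\theta(\cdot\mid U)$.

Put $Y=\pm S_x/(4\sqrt{mW})$. Using (2), the bound $e^{-\mathbb E[Y\mid U]}\le\mathbb E[e^{-Y}\mid U]$ and Lemma A.3(ii), we obtain
$$\mathbb E\exp\Big(\pm\frac{\bar S_x-s_x}{4\sqrt{W/m}}\Big)\le\mathbb Ee^{S_x^2/(8W)}\le\sqrt2 .$$
So the event that $M\ge1$ and $|\bar S_x-s_x|>4\kappa\sqrt{W/M}$ has probability at most $3\pi e^{-\kappa}$. Outside this event,
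$$Ms_x^2\ge A\ \Longrightarrow\ x\text{ is flagged}\ \Longrightarrow\ Ms_x^2\ge A/9 .$$

The variable $M$ is independent of $s_x$. It satisfies $\Pr[M\ge r]\le\pi/r$ for real $r>0$, and $\Pr[M\ge r]\ge\pi/(2r)$ for $1\le r\le M_*$. This proves the first claim, and also gives
$$q_x+3\pi e^{-\kappa}\ge\frac{\pi}{2A}\,\mathbb E\big[s_x^2\,\mathbf 1\{A/M_*\le s_x^2\le A\}\big].$$
Values $s_x^2<A/M_*$ contribute at most $A/M_*$ to $I_x$. When $r=s_x^2/A>1$, we have
$$r\le e^{18\kappa^2(r-1)}=e^{-18\kappa^2}e^{s_x^2/(8W)}.$$
By Jensen's inequality, these values contribute at most $\sqrt2Ae^{-18\kappa^2}\le Ae^{-\kappa}$. Adding the three ranges proves the second claim. ∎

Now fix neighboring histograms $\theta$ and $\theta'=\theta+(e_{x'}-e_x)/n$. The privacy losses of a trace and of a checkpoint are
$$\Lambda=\ln\frac{d\mathbb P_\theta}{d\mathbb P_{\theta'}},\qquad \ell=\ln\frac{p_\theta(U)}{p_{\theta'}(U)},\qquad\text{so that}\quad e^{-\ell}=\mathbb E[e^{-\Lambda}\mid U].\tag{4}$$
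Given the checkpoint, the accepted audit traces $\omega_1,\dots,\omega_M$ have privacy loss $\ell^{\rm aud}=\sum_{m=1}^M(\Lambda(\omega_m)-\ell)$. Put $\rho=4W/(n\sigma)^2$.

**Lemma A.7 (Cost of One Phase).** If $\zeta\ge1$ and $M_*\zeta^2\rho\le1/32$, then

(a) $\displaystyle\ln\mathbb Ee^{\zeta\ell}\le C\zeta^2\,\frac{I_x+I_{x'}}{(n\sigma)^2}+C\zeta^4\rho^2$,

(b) $\ln\mathbb Ee^{\zeta\ell^{\rm aud}}\le C\zeta^2\rho\,\mathbb EM$.

*Proof.* By (1), $\Lambda=V-Z$, where $V=\sum_t\mu_t^2\le\rho$ and $Z=\sum_t\mu_t(z_t-z_t')$. Lemma A.3(i) applies to $Z$ with $v=2\rho$.

(a) For $|r|\ge1$ the function $y\mapsto y^{-r}$ is convex on $(0,\infty)$. Hence (4) gives $\mathbb Ee^{r\ell}\le\mathbb Ee^{r\Lambda}\le e^{2r^2\rho}$. Taking $r=\pm\rho^{-1/2}$ shows that $\mathbb Ee^{|Y|/\sqrt\rho}\le2e^2$ for $Y\in\{\ell,\Lambda\}$. Since $2\zeta\le1/(2\sqrt\rho)$, it follows that
$$\mathbb E\big[Y^4e^{2\zeta|Y|}\big]\le C\rho^2,\qquad Y\in\{\ell,\Lambda\}.\tag{5}$$

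Let $\varphi(y)=e^{-y}-1+y$, so that $0\le\varphi(y)\le y^2e^{|y|}/2$. By (4),
$$\ell-\mathbb E[\Lambda\mid U]=\varphi(\ell)-\mathbb E[\varphi(\Lambda)\mid U].$$
By (5), the right side has second moment at most $C\rho^2$. By (2),
$$\mathbb E[\Lambda\mid U]=\mathbb E[V\mid U]-\frac{s_{x'}-s_x}{n\sigma}.$$
Therefore $\mathbb E\ell^2\le C(I_x+I_{x'})/(n\sigma)^2+C\rho^2$.

Finally, $\mathbb Ee^{-\ell}=1$ gives
$$\mathbb Ee^{\zeta\ell}-1=\mathbb E\varphi(-\zeta\ell)+\zeta\,\mathbb E\varphi(\ell)\le\zeta^2\,\mathbb E\big[\ell^2e^{\zeta|\ell|}\big]\le e\zeta^2\,\mathbb E\ell^2+\zeta^4\,\mathbb E\big[\ell^4e^{\zeta|\ell|}\big].$$
The last step splits according to whether $\zeta|\ell|\le1$. Applying (5) proves (a).

(b) By (4) and Jensen's inequality,
$$\mathbb E[e^{\zeta(\Lambda-\ell)}\mid U]=\mathbb E[e^{\zeta\Lambda}\mid U]\;\mathbb E[e^{-\Lambda}\mid U]^\zeta\le\mathbb E[e^{\zeta\Lambda}\mid U]\;\mathbb E[e^{-\zeta\Lambda}\mid U].$$
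For $1\le m\le M_*$, Lemma A.3 and $\Lambda^2\le2\rho^2+2Z^2$ now give
$$\mathbb E\big[e^{\zeta\ell^{\rm aud}}\mid M=m\big]\le\mathbb Ee^{2m\zeta^2\Lambda^2}\le\frac{e^{4m\zeta^2\rho^2}}{\sqrt{1-16m\zeta^2\rho}}\le1+Cm\zeta^2\rho .$$
The same bound is trivial for $m=0$. Averaging over $M$ proves (b). ∎

Write $I_x^j$ and $q_x^j$ for the values of $I_x$ and $q_x$ in phase $j$. For a fixed dataset, they are determined before that phase begins.

**Lemma A.8 (Total Leakage).** For every dataset and every $x\in\mathcal X$, with probability at least $1-2e^{-\kappa}$,
$$\sum_{j=1}^PI_x^j\le C\kappa^3J .$$

*Proof.* If $H>P$, Lemma A.5 bounds the sum by $PW\le J$. So assume $H\le P$. By Lemmas A.5 and A.6, every phase satisfies
$$\sum_{x'}\nu_{x'}q_{x'}\le\bar q:=\pi\big(18Lb/A+3e^{-\kappa}\big).$$
The total weight $\sum_{x'}2^{N_{x'}}$ starts below $e^H$, and each phase multiplies it by at most $1+\bar q$ in conditional expectation. By Markov's inequality, with probability at least $1-e^{-\kappa}$ the final count satisfies
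$$N_x\ln2\le H+P\bar q+\kappa .$$

Phase $j$ multiplies $2^{-N_x}$ by $1-q_x^j/2\le e^{-q_x^j/2}$ in conditional expectation. Hence $\mathbb E\big[2^{-N_x}\exp(\frac12\sum_jq_x^j)\big]\le1$, and with probability at least $1-e^{-\kappa}$,
$$\tfrac12\sum_jq_x^j\le N_x\ln2+\kappa .$$

On both events, $\sum_jq_x^j\le2H+4\kappa+2P\bar q$. Lemma A.6 then gives
$$\sum_jI_x^j\le\frac{A(4H+8\kappa)}{\pi}+72LPb+A\sqrt P+19APe^{-\kappa}.$$
Since $\pi=\sqrt{H/P}$, $L\le\kappa$ and $Pe^{-\kappa}\le1$, the right side is at most $C\kappa^3J$. ∎

### Privacy-Utility Tradeoff

**Theorem A.9 (Composition with Short Checkpoints).** Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. For every $(P,Q,W,b)$-procedure, Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, every answer in its $P$ main runs has error at most
$$\tau=\frac{\kappa^5}{n\varepsilon}\sqrt{Pb+W\sqrt{P\min\{H,P\}}}.$$

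*Proof.* **Privacy guarantee.** We prove privacy for a larger output, consisting of the checkpoints, the audit sizes and the accepted audit traces. The starting state and weights of each phase are functions of the earlier part of this output, and these functions do not involve the data. The law of $M$ does not involve the data either. The total privacy loss is therefore $\sum_j\ell_j+\sum_j\ell_j^{\rm aud}$.

Take $\zeta=\kappa/\varepsilon$. Then
$$\frac{\zeta^2}{(n\sigma)^2}=\frac1{\kappa^4J},\qquad \zeta^2\rho\le\frac{4}{\kappa^4\sqrt{P\min\{H,P\}}}.$$
Since $M_*\le2\sqrt P$, Lemma A.7 applies in every phase, conditionally on the past.

Let $\psi_j$ be the right side of Lemma A.7(a) in phase $j$. It is determined before that phase, so $\mathbb E\exp\big(\sum_j(\zeta\ell_j-\psi_j)\big)\le1$. Apply Lemma A.8 to $x$ and $x'$. Outside an event of probability $4e^{-\kappa}$, we get $\sum_j\psi_j\le C/\kappa+C/\kappa^8\le1$. By Markov's inequality,
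$$\Pr\Big[\sum_j\ell_j>\varepsilon/2\Big]\le e^{1-\kappa/2}+4e^{-\kappa}.$$

For the audits, $P\,\mathbb EM=P\pi\sum_{m\le M_*}1/m\le\kappa\sqrt{P\min\{H,P\}}$. Lemma A.7(b) gives $\mathbb E\exp(\zeta\sum_j\ell_j^{\rm aud})\le e^{C/\kappa^3}\le e$. Hence
$$\Pr\Big[\sum_j\ell_j^{\rm aud}>\varepsilon/2\Big]\le e^{1-\kappa/2}.$$
For large $C_0$, the two probabilities sum to at most $\delta$.

**Utility guarantee.** Each main run uses fresh randomness. By Lemma A.4 and a union bound, all their errors are at most $\kappa^2\sigma=\tau$, except with probability $Pe^{-\kappa}\le\beta$. ∎

**Theorem A.10 (Formal Version of Theorem 4.1).** Let $|\mathcal X|\le2^H$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\alpha=\sqrt d/(n\varepsilon)$. Define
$$\gamma_1=\Gamma^{1/2}(\lambda D)^{1/4}H^{1/8}\alpha^{3/4},\qquad \gamma_2=(\Gamma\lambda D)^{1/3}\alpha^{2/3},\qquad \gamma_0=\Gamma\alpha+\min\{\gamma_1,\gamma_2\}.$$
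Let $\iota=C_1\ln\big(2nd(1+\lambda D/\Gamma^2)/\delta\big)$ for a sufficiently large absolute constant $C_1$. Under Assumption A.1, there is an $(\varepsilon,\delta)$-DP algorithm whose output satisfies
$$\mathbb E\|\nabla F(\hat w)\|^2\le2\iota^{14}\gamma_0^2$$
on every dataset for which Assumption A.2 holds.

*Proof.* Put $\gamma=\iota^7\gamma_0$. If $\gamma\ge\Gamma$, return $w_0$. Otherwise set
$$K=\max\Big\{1,\frac{\lambda D}{\Gamma\gamma}\Big\},\quad \bar H=\min\{H,K\},\quad k=(K/\bar H)^{1/3},\quad P=\lceil5K/k\rceil,\quad \eta=\frac{\gamma}{2\lambda}.$$
Let $T$ be the power of two in $[2k\Gamma/\gamma,\,4k\Gamma/\gamma)$.

**The procedure.** A state is a point of the lattice $w_0+\frac{\eta}{4\sqrt d}\mathbb Z^d$, together with a bit recording whether the procedure has stopped. The initial point is $w_0$. Once stopped, the procedure keeps its state and asks only zero queries.

For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. A phase starting at $w^0$ does the following for $t=0,\dots,T-1$.

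1. Define $\phi_0(x)=\nabla f(w^0;x)$, and $\phi_t(x)=\nabla f(w^t;x)-\nabla f(w^{t^-};x)$ for $t\ge1$.
2. Ask the $2d$ coordinates of $x\mapsto\frac{\sqrt d}{2C_K\Gamma}\chi(\phi_t(x))$ as queries. Multiply the vector of answers by $\frac{2C_K\Gamma}{\sqrt d}\Psi$ to obtain $\hat\phi_t$.
3. Set $G_0=\hat\phi_0$, and $G_t=G_{t^-}+\hat\phi_t$ for $t\ge1$.
4. If $\|G_t\|\le\gamma$, stop at $w^t$. Otherwise let $w^{t+1}$ be the lattice point nearest to $w^t-\eta G_t/\|G_t\|$.

If the phase does not stop, it ends at $w^T$. We run Algorithm 1 on this procedure with $\beta=1/(2n^2)$, and let $\hat w$ be the point in the last checkpoint.

**Privacy guarantee.** We check Definition 2.1 for arbitrary answers. Rounding moves a point by at most $\eta/8$, so each step has length at most $9\eta/8\le\gamma/\lambda$. For $t\ge1$, Assumption A.1 gives
$$\|\phi_t(x)\|\le\min\{2\Gamma,\gamma(t-t^-)\},\qquad\text{so}\qquad\|\phi_t(x)\|^2\le2\Gamma\gamma(t-t^-).$$
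Also $\|\phi_0(x)\|\le\Gamma$. Each query of step $t$ is bounded by $\max_x\|\phi_t(x)\|/(2\Gamma)\le1$. Since $\sum_{t=1}^{T-1}(t-t^-)=\frac T2\log_2T$, the squared sup-norms of the queries in a phase sum to at most
$$\frac{2d}{4\Gamma^2}\big(\Gamma^2+\Gamma\gamma T\log_2T\big)\le W:=5dk\log_2T .$$
In one phase, each coordinate moves by at most $4.5\sqrt d\,T$ lattice spacings. We may therefore take $b=d\ln(20\sqrt d\,T)$, and take $Q$ to be the least power of two with $Q\ge2dT$. Theorem A.9 now gives $(\varepsilon,\delta)$-DP. This argument does not use Assumption A.2.

**Utility guarantee.** We have $P\le6K/k$ and $\min\{H,P\}\le6\bar H$. Hence
$$J\le Cd\ln(2dT)\Big(\frac Kk+\sqrt{Kk\bar H}\Big)\le Cd\ln(2dT)\,K^{2/3}\bar H^{1/3}.$$
Since $\Gamma/\gamma\le1/\alpha\le n$, the numbers $P$, $T$ and $Q$ are polynomially bounded in $n$, $d$ and $1+\lambda D/\Gamma^2$. For large $C_1$, both $\kappa$ and $\ln(2dT)$ are thus at most $\iota$.

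Suppose all answers in the main runs have error at most $\tau$. Since $\Psi$ has operator norm one, $\hat\phi_t$ is within $3C_K\Gamma\tau$ of $\sum_x\theta_x\phi_t(x)$. The estimate $G_t$ is a sum of at most $1+\log_2T$ such terms, and their true values telescope to $\nabla F(w^t)$. Therefore
$$\|G_t-\nabla F(w^t)\|\le C\iota^{13/2}\,\Gamma\alpha K^{1/3}\bar H^{1/6}.\tag{6}$$

We claim that $\Gamma\alpha K^{1/3}\bar H^{1/6}\le\gamma_0$. If $K=1$, the left side is $\Gamma\alpha$. If $K>1$, use the identities
$$\gamma_1=\Gamma\alpha\Big(\frac{\lambda D}{\Gamma\gamma_1}\Big)^{1/3}H^{1/6},\qquad \gamma_2=\Gamma\alpha\Big(\frac{\lambda D}{\Gamma\gamma_2}\Big)^{1/2}.$$
When $\gamma_1\le\gamma_2$, the claim follows from the first identity, $\gamma\ge\gamma_1$ and $\bar H\le H$. Otherwise it follows from the second identity, $\gamma\ge\gamma_2$ and $\bar H\le K$. So for large $C_1$, the right side of (6) is at most $\gamma/8$.

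Whenever the gradient error is at most $\gamma/4$ and the procedure takes a step, smoothness and $\|G_t\|>\gamma$ give
$$F(w^{t+1})-F(w^t)\le-\frac78\eta\gamma+\frac\gamma4\cdot\frac{9\eta}8+\frac\lambda2\Big(\frac{9\eta}8\Big)^2=-\frac{71}{256}\eta\gamma\le-\frac{\gamma^2}{8\lambda}.$$
By Assumption A.2, there are at most $8\lambda D/\gamma^2$ steps. Since $PT\ge10K\Gamma/\gamma>8\lambda D/\gamma^2$, the procedure stops, and it stops at a point with $\|\nabla F(\hat w)\|\le5\gamma/4$.

On the failure event we still have $\|\nabla F(\hat w)\|\le\Gamma$. Since $\beta\Gamma^2\le\Gamma^2\alpha^2\le\gamma_0^2$,
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{25}{16}\gamma^2+\gamma_0^2\le2\gamma^2. \qquad ∎$$

*Remark 4.* Suppose the records lie in the unit ball of $\mathbb R^p$ and $\|\nabla f(w;\xi)-\nabla f(w;\xi')\|\le\Gamma'\|\xi-\xi'\|$ for all $w$. Round each record to a public net of resolution $\Gamma/(n\Gamma')$ and size at most $(1+2n\Gamma'/\Gamma)^p$. Rounding preserves the neighbor relation, and it adds at most $\Gamma/n\le\gamma/8$ to (6). The descent argument then applies to the original $F$, so Theorem A.10 holds with $H=\tilde O(p)$.

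**Corollary A.11 (Warm Start).** In Theorem A.10, replace Assumption A.2 by the assumption that $F$ has a minimizer within a known distance $R$ of $w_0$. Then there is an $(\varepsilon,\delta)$-DP algorithm with
$$\mathbb E\|\nabla F(\hat w)\|^2=\tilde O\left(\frac{\Gamma^{3/2}\sqrt{\lambda R}\;H^{1/4}d^{5/4}+\Gamma^2d}{n^2\varepsilon^2}\right).$$

*Proof.* We follow Lowy et al. (2024). Take an $(R/n)$-net of the ball with at most $(3n)^d$ points. On this net, $F(w)-F(w_0)$ has sensitivity at most $2\Gamma R/n$. With probability at least $1-n^{-2}$, the $(\varepsilon/2)$-DP exponential mechanism (Dwork & Roth, 2014, Theorem 3.11) returns a point whose excess loss is at most
$$\frac{\Gamma R}{n}+\frac{8\Gamma R}{n\varepsilon}\big(d\ln(3n)+2\ln n\big)\le D:=\frac{25\,\Gamma Rd\ln(3n)}{n\varepsilon}.$$
Run the algorithm of Theorem A.10 from that point, with this $D$ and privacy parameters $(\varepsilon/2,\delta)$. The combination is $(\varepsilon,\delta)$-DP by basic composition. A failed warm start adds at most $\Gamma^2/n^2$ to the expectation. Substituting $D$ into $\gamma_1$ gives the stated bound. ∎
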